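# Iterated Dominance and Subquadratic Learning in Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a $\Delta$-rationalizable action profile of a two-player game with $A$ actions per player can be learned from $\tilde O(A^{3/2}\Delta^{-19/2})$ noisy payoff observations, whatever the number $L$ of rounds of iterated dominance. The best earlier bound, $\tilde O(LA/\Delta^2)$, is quadratic in $A$ when the elimination is long, and Wang, Kong, Bai, and Jin (2023) conjectured that it is minimax optimal. A second bound, $\tilde O(A^{96/49}/\Delta^2)$, keeps the optimal dependence on $\Delta$ and disproves the conjecture by a polynomial factor for every $\Delta\le 1/2$. The algorithm combines a binary search along a path of equilibria of a small subgame with a boosting procedure that rules out many actions in each epoch.

## 1. Introduction

Although no-regret learning finds a coarse correlated equilibrium of an unknown game from few observations, it can be very slow to abandon iteratively dominated actions. The actions that survive iterated dominance are the rationalizable ones (Bernheim (1984), Pearce (1984)), and finding one for each player is a basic task of multi-agent learning. Wu, Xu, and Yao (2022) showed that a broad family of no-regret algorithms needs exponentially many periods for this task, and that an approximate correlated equilibrium can miss the rationalizable profile altogether. They also gave the first algorithm with polynomial sample complexity.

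Wang, Kong, Bai, and Jin (2023) obtained a sharper bound by iterating empirical best responses. Suppose that each of $N$ players has $A$ actions, that dominance is by a gap $\Delta$, and that the elimination lasts $L$ rounds. Their algorithm uses $\tilde O(LNA/\Delta^2)$ samples. They gave a matching lower bound for constant $L$, and conjectured that $\Theta(LNA/\Delta^2)$ is the minimax sample complexity for all $L$.

With two players, $L$ can be of order $A$. The conjecture then says that finding a single rationalizable profile costs as much as estimating the entire payoff table. Such a statement is essentially true of approximate Nash equilibrium, which requires $A^{2-o(1)}$ queries even at constant accuracy (Göös and Rubinstein (2018)). Nearly linear bounds are known for approximate equilibria of zero-sum games (Grigoriadis and Khachiyan (1995)). They are also known for approximate correlated equilibria, at a price exponential in the inverse accuracy (Dagan, Daskalakis, Fishelson, and Golowich (2024), Peng and Rubinstein (2024)). Neither result yields a rationalizable profile of a general game.

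We disprove the conjecture. In every two-player game,
$$
\tilde O\left(\min\left\{\frac{A^{3/2}}{\Delta^{19/2}},\ \frac{A^{96/49}}{\Delta^2}\right\}\right)
$$
samples suffice. Neither term involves $L$. The second term shows that the conjecture fails however small $\Delta$ is.

Iterated best response scans all actions in order to advance by one round of elimination. We use a small number of scans to rule out many actions at once. The first ingredient is a way to leave a set $P$ of actions. After reading the payoffs inside $P$ and making a few scans, we can find either a rationalizable action or an action outside $P$ that survives at least as long as our current one.

The second ingredient is the choice of $P$. A boosting procedure selects the sets so that the actions found outside them resemble, on average, the many actions inside them. Let $y$ be a best response to the actions found outside. Then $y$ is nearly a best response to those inside, so whatever eventually dominates $y$ must fail to dominate it against a definite share of them. Those actions are eliminated before $y$. The same boosting procedure keeps us from counting an action twice.

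We borrow several tools. That a best response outlives the actions it responds to is the observation behind the algorithm of Wang et al. (2023). Our path of equilibria is a version of the tracing procedure of Harsanyi (1975), and we make it sparse by sampling, as in Althöfer (1994) and Lipton, Markakis, and Mehta (2003). Solving a subgame and searching for a better action outside it is the double oracle method of McMahan, Gordon, and Blum (2003). Playing large sets against mixtures of tests comes from proofs of the hard-core and dense model theorems (Impagliazzo (1995), Reingold, Trevisan, Tulsiani, and Vadhan (2008)).

Section 2 sets up the problem and explains how to leave a set of actions. Section 3 gives the algorithm and the first bound, and Section 4 gives the second. Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Basics

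Two players have disjoint action sets $\mathcal A_1$ and $\mathcal A_2$, each of size at most $A$. Player $i$ receives $u_i(a,c)\in[0,1]$ if she plays $a$ and her opponent plays $c$. Payoffs extend linearly to distributions. Fix $\Delta\in(0,1]$.

**Definition 2.1** (Wang et al. (2023)). Let $E_0=\emptyset$. An action $a\in\mathcal A_i$ belongs to $E_l$ if some distribution $x$ on $\mathcal A_i$ satisfies
$$
u_i(x,c)\ge u_i(a,c)+\Delta\quad\text{for every action } c\notin E_{l-1}\text{ of the opponent}.
$$
The sets $E_l$ increase with $l$. The *elimination length* $L$ is the first $l\ge1$ with $E_{l+1}=E_l$. Actions outside $E_L$ are *$\Delta$-rationalizable*, and so is a profile of such actions.

The *rank* $r(a)$ is the first $l$ with $a\in E_l$. We set $r(a)=\infty$ if $a$ is $\Delta$-rationalizable.

The payoffs are unknown. To take a *sample*, the learner names an action profile and observes, for each player, a random number in $[0,1]$ whose mean is her payoff. Samples are independent, and their distribution depends only on the profile. A single learner chooses both actions and sees both numbers. We count samples and do not restrict computation. The learner must return a $\Delta$-rationalizable profile with probability at least $1-\delta$, where $\delta\le1/2$. The notation $\tilde O$ hides a polynomial in the logarithms of $1/\delta$ and of the number of actions.

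### 2.2. Iterative Best Response

Start from any profile, estimate each player's best response to it, and repeat $L$ times. For two players, the known bounds are as follows.

**Theorem 2.2.** *Iterative best response finds a $\Delta$-rationalizable profile with $\tilde O(LA/\Delta^2)$ samples. Any algorithm that succeeds with probability $0.9$ needs $\Omega(A/\Delta^2)$ samples.*

*Proof.* See Section 4 of Wang et al. (2023). ∎

The elimination can be long at any gap $\Delta\le 1/2$.

**Example 2.3.** Number each player's actions $1,\dots,A$. Let $u_i(A,c)=1/2$ for all $c$. For $a<A$, let $u_i(a,c)=1$ if $a=c+1$, and $u_i(a,c)=0$ otherwise.

Suppose that the opponent has actions $l,\dots,A$ left, with $l<A$. Actions $1,\dots,l$ then pay zero and are dominated by action $A$. Every other action is a best response to a remaining action. Hence $L=A-1$, and the conjectured complexity for games of this length is $\Theta(A^2/\Delta^2)$.

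### 2.3. Graded Matrices

It is convenient to place both players in one matrix. Let $V$ be a set of $n\ge2$ actions, and let $\gamma\in(0,1]$.

**Definition 2.4.** A matrix $U:V\times V\to[0,1]$ is *$\gamma$-graded* by $r:V\to\{1,2,\dots\}\cup\{\infty\}$ if every $a$ of finite rank has a distribution $x_a$ on $V$ such that
$$
U(x_a,c)\ge U(a,c)+\gamma\qquad\text{whenever } r(c)\ge r(a). \tag{1}
$$

We call $U(\cdot,c)$ the *column* of $c$. For a distribution $\mu$ on $V$, let $r(\mu)$ be the smallest rank in its support. The *regret* of $a$ against $\mu$ is $\max_{a'\in V}U(a',\mu)-U(a,\mu)$. A *best response* is an action with zero regret.

**Lemma 2.5.** *Let $U$ be $\gamma$-graded. If the regret of $a$ against $\mu$ is less than $\gamma$, then $r(a)=\infty$ or $r(a)>r(\mu)$. In particular, $n$ successive best responses, from any starting action, end at an action of infinite rank.*

*Proof.* If $r(a)$ is finite and at most $r(\mu)$, then (1) shows that the regret is at least $\gamma$. If a sequence of $n$ best responses ended at a finite rank, its $n+1$ actions would have distinct ranks, which is impossible. ∎

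**Lemma 2.6.** *Suppose that the numbers $\hat u_i(a,c)\in[0,1]$ are within $\Delta/12$ of $u_i(a,c)$. On $V=\mathcal A_1\cup\mathcal A_2$, define*
$$
U(a,c)=\begin{cases}(1+\hat u_i(a,c))/2&\text{if } a\in\mathcal A_i,\ c\notin\mathcal A_i,\\ 0&\text{if $a$ and $c$ belong to the same player.}\end{cases} \tag{2}
$$
*Then $U$ is $(\Delta/12)$-graded by the ranks of the game.*

*Proof.* Let $a\in\mathcal A_i$ have finite rank, and let $x$ dominate it in round $r(a)$. Take any action $e$ of the opponent, and put $x_a=(1-\Delta/6)x+(\Delta/6)e$. If $c\notin\mathcal A_i$ and $r(c)\ge r(a)$, then
$$
U(x_a,c)\ge U(x,c)-\frac\Delta6\ge U(a,c)+\frac{5\Delta}{12}-\frac\Delta6\ge U(a,c)+\frac{\Delta}{12}.
$$
If $c\in\mathcal A_i$, then $U(a,c)=0$ and $U(x_a,c)=(\Delta/6)U(e,c)\ge\Delta/12$. ∎

The problem is therefore to find an action of infinite rank in a graded matrix while reading few of its entries. The learner knows $\gamma$, but knows neither the ranks nor the distributions $x_a$.

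### 2.4. Leaving a Set of Actions

Throughout, $s$ is the smallest positive integer such that
$$
20\,n(s+1)\exp(-s\gamma^2/32)\le1. \tag{3}
$$
Thus $32\gamma^{-2}\ln(20n)<s=O(\gamma^{-2}\log(n/\gamma))$.

**Lemma 2.7.** *Let $U$ be $\gamma$-graded, let $b\in V$, and let $P\subseteq V$ have $m\ge1$ elements. There is a deterministic procedure $\mathrm{Exit}(P,b)$ that reads $O(m^2+ns^2\log n)$ entries and returns an action $c$ with $r(c)\ge r(b)$. If $c\in P$, then $r(c)=\infty$.*

*Proof.* See Appendix A. ∎

One might try to follow best responses within $P$. At any step, however, a better action may lie outside $P$, and overlooking it can lower the rank. Checking every step costs up to $mn$ entries. We instead follow equilibria of the subgame on $P$ in which the opponent is forced to play $b$ with some probability. The rank of any one of these equilibria can be certified without checking its predecessors, which makes a binary search possible.

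## 3. Construction of Algorithm

A run of the algorithm has $J$ epochs of $K$ periods each. It starts from an action $y_0$, and epoch $j$ produces an action $y_j$ of no smaller rank than $y_{j-1}$. If we knew what dominates $y_j$, we could discard every action against which that dominance fails. Since we do not, we keep weights on all possible guesses and let each guess discard actions on its own account.

### 3.1. Preliminaries

If $n\le\gamma^{-5}$, we read the whole matrix and iterate best responses. This takes $n^2\le n^{3/2}\gamma^{-5/2}$ entries. Assume from now on that $n>\gamma^{-5}$, and set
$$
\varepsilon=\frac{\gamma}{28},\qquad m=\left\lceil\sqrt n\,\gamma^{-5/2}\right\rceil\le n,\qquad J=\left\lceil\frac{32n}{\gamma m}\right\rceil,
$$
$$
K=\left\lceil\frac{(s+1)\ln n}{\varepsilon^2}\right\rceil,\qquad T=JK,\qquad B=\left\lceil\frac{2\ln(16nT)}{\varepsilon^2}\right\rceil .
$$

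A *link* is a tuple $\ell=(y;a_1,\dots,a_s)\in V^{s+1}$. It represents the guess that the uniform mixture of $a_1,\dots,a_s$ dominates $y$. Its *gap* at an action $c$ is
$$
D_\ell(c)=\frac1s\sum_{k=1}^sU(a_k,c)-U(y,c)\in[-1,1].
$$
A *hypothesis* $h=(\ell_1,\dots,\ell_J)$ consists of one link for each epoch. The set $\mathcal H$ of hypotheses satisfies
$$
\ln|\mathcal H|=J(s+1)\ln n\le\varepsilon^2T. \tag{4}
$$

At the end of epoch $i$, the algorithm selects a set $Q_i$ of $m$ actions. We say that $h$ has *discarded* $c$ before epoch $j$ if, for some $i<j$,
$$
c\in Q_i\quad\text{and}\quad D_{\ell_i}(c)<\gamma/2.
$$
The *score* that $h$ gives to $c$ in epoch $j$ is
$$
\varphi_j^h(c)=\begin{cases}1&\text{if $h$ has discarded $c$ before epoch $j$,}\\ D_{\ell_j}(c)&\text{otherwise.}\end{cases} \tag{5}
$$

Scores are cheap to compute in two ways. For one hypothesis, the scores of all actions require at most $(s+1)(n+Jm)$ entries, because an earlier link $\ell_i$ is evaluated only on $Q_i$. For one action, the scores under all hypotheses require only its column.

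### 3.2. Within Epoch $j$

Periods are numbered $t=1,\dots,T$ across the whole run. The algorithm maintains a distribution $p_t$ on $\mathcal H$, with $p_1$ uniform. Period $t$ of epoch $j$ has four steps.

1. (scoring the actions) Draw $B$ independent hypotheses from $p_t$. For every $c\in V$, let $f_t(c)$ be the average of their scores $\varphi_j^h(c)$.

2. (choosing the subgame) Let $P_t$ consist of $m$ actions with the smallest values of $f_t$.

3. (leaving the subgame) Compute $c_t=\mathrm{Exit}(P_t,y_{j-1})$.

4. (updating the weights) Draw $d_t$ uniformly from $P_t$, and read the columns of $c_t$ and $d_t$. For every $h\in\mathcal H$, set
$$
G_t(h)=\varphi_j^h(d_t)-\varphi_j^h(c_t),\qquad p_{t+1}(h)\propto p_t(h)\exp(\varepsilon G_t(h)).
$$

The last step is the Hedge update of Freund and Schapire (1997). It rewards a hypothesis for scoring a typical member of $P_t$ above the action $c_t$.

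### 3.3. Iteration over Epochs

When epoch $j$ ends, let $y_j$ be a best response to the uniform mixture of its $K$ actions $c_t$. Their columns have already been read. Then draw one period $t$ of the epoch uniformly at random, and set $Q_j=P_t$. The weights on $\mathcal H$ carry over to the next epoch.

After $J$ epochs, the run returns $c_t$ if $c_t\in P_t$ in some period, and returns $y_J$ otherwise. The algorithm performs $\lceil\log_2(1/\delta)\rceil$ runs. The first starts from an arbitrary action, and each later run starts from the output of the one before.

**Theorem 3.1.** *On any $\gamma$-graded $n\times n$ matrix, the algorithm reads $\tilde O(n^{3/2}\gamma^{-15/2})$ entries and returns an action of infinite rank with probability at least $1-\delta$.*

*Proof.* See Appendix B. ∎

**Corollary 3.2.** *In any two-player game, a $\Delta$-rationalizable profile can be found with probability at least $1-\delta$ from $\tilde O(A^{3/2}\Delta^{-19/2})$ samples.*

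*Proof.* Let each $\hat u_i(a,c)$ be an average of $O(\Delta^{-2}\log(A/\delta))$ samples. We may regard all these averages as drawn in advance, and pay for one only when it is read. By Hoeffding's inequality and a union bound, they are all within $\Delta/12$ of their means with probability at least $1-\delta/3$.

On that event the matrix (2) is $(\Delta/12)$-graded. Theorem 3.1, applied with $\delta/3$, gives an action $c$ of infinite rank. Read its column and take a best response. By (2) this response belongs to the other player, and by Lemma 2.5 it has infinite rank. ∎

## 4. Small Gaps

Corollary 3.2 improves on $A^2/\Delta^2$ when $\Delta$ is well above $A^{-1/15}$. For smaller gaps, we can afford a rough estimate of the whole table. If few actions come close to the top of a column, its best response is then cheap to identify. If many do, we can truncate the column from below and magnify what remains. The magnified matrix is graded with a much larger gap, and Theorem 3.1 applies to it.

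**Theorem 4.1.** *In any two-player game and for every $\Delta\in(0,1]$, a $\Delta$-rationalizable profile can be found with probability at least $1-\delta$ from $\tilde O(A^{96/49}/\Delta^2)$ samples. The hidden factor does not depend on $\Delta$.*

*Proof.* See Appendix C. ∎

By Example 2.3, games with $L=A-1$ exist for every $\Delta\le1/2$. On the class of all such games, the minimax sample complexity is smaller than $LA/\Delta^2$ by a factor of at least $A^{2/49}$, up to logarithms. The conjecture of Wang et al. (2023) is therefore false, even if it is read up to logarithmic factors and only for small $\Delta$.

## 5. Conclusion

A rationalizable profile of a two-player game can always be learned at polynomially lower cost than the payoff table itself. When only one profile is $\Delta$-rationalizable, it is the unique Nash equilibrium. Theorem 3.1 finds it exactly with $\tilde O(A^{3/2}\Delta^{-15/2})$ noiseless payoff queries, in contrast to the nearly quadratic lower bound for approximate equilibria of general games.

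We have not determined the minimax rate, since the lower bound remains $\Omega(A/\Delta^2)$. Our algorithm is centralized and takes exponential time as written. The argument also uses the fact that a column is indexed by a single action, and so it does not cover three or more players.

## Appendix A. Proof of Lemma 2.7

### A.1. A Path of Stable States

We use the following theorem of Browder (1960). *Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $F:[0,1]\times X\to X$ be continuous. Then $\{(\lambda,q):F(\lambda,q)=q\}$ contains a connected set that meets both $\{0\}\times X$ and $\{1\}\times X$.*

For $a\in P$, define the regret within $P$ by
$$
R_P(a,\mu)=\max_{a'\in P}U(a',\mu)-U(a,\mu).
$$
Let $*$ be a new symbol. A *state* is a sequence $e\in(P\cup\{*\})^s$, and $\mu_e$ is its empirical distribution, with $*$ read as $b$. A state is *stable* if $R_P(e_k,\mu_e)<\gamma$ for every entry $e_k\ne *$. Form a graph on the stable states by joining two of them when they differ in exactly one coordinate.

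**Lemma A.1.** *This graph has a path from $(*,\dots,*)$ to a state containing no $*$.*

*Proof.* Let $X$ be the set of distributions on $P$. For $z=(\lambda,q)\in[0,1]\times X$, put $\mu_z=\lambda b+(1-\lambda)q$. Define $F(z)\in X$ by
$$
F(z)(a)\propto\max\{0,\ \gamma/4-R_P(a,\mu_z)\}.
$$
The normalizing sum is at least $\gamma/4$, so $F$ is continuous. Let $C$ be the connected set given by Browder's theorem. If $z=(\lambda,q)\in C$, then
$$
R_P(a,\mu_z)<\gamma/4\qquad\text{for all $a$ in the support of } q. \tag{6}
$$

To *draw a state from* $z$, choose its coordinates independently, each being $*$ with probability $\lambda$ and distributed as $q$ otherwise. Call $z,z'\in C$ *close* if
$$
|U(a,\mu_z)-U(a,\mu_{z'})|\le\gamma/8\qquad\text{for all } a\in P.
$$

Let $z$ and $z'$ be close. Draw $e$ from $z$ and $e'$ from $z'$, independently. For $0\le k\le s$, let $e^{(k)}$ take its first $k$ coordinates from $e'$ and the rest from $e$. The variable $U(a,\mu_{e^{(k)}})$ is an average of $s$ independent variables in $[0,1]$, and its mean lies between $U(a,\mu_z)$ and $U(a,\mu_{z'})$. By Hoeffding's inequality and (3), these variables are within $\gamma/8$ of their means for all $a\in P$ and all $k$, except with probability
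$$
2n(s+1)\exp(-s\gamma^2/32)\le1/10.
$$

When they are, $U(a,\mu_{e^{(k)}})$ is within $\gamma/4$ of both $U(a,\mu_z)$ and $U(a,\mu_{z'})$. Every entry of $e^{(k)}$ other than $*$ satisfies (6) at $z$ or at $z'$. Its regret within $P$ against $\mu_{e^{(k)}}$ is therefore less than $\gamma/4+\gamma/2$, so every $e^{(k)}$ is stable. Consecutive ones are equal or adjacent. Hence
$$
\Pr(e\text{ and }e'\text{ are stable and lie in the same component})\ge9/10. \tag{7}
$$

Take $z'=z$ in (7), and let $\pi_\Gamma$ be the probability that a state drawn from $z$ lies in the component $\Gamma$. Then
$$
\max_\Gamma\pi_\Gamma\ge\sum_\Gamma\pi_\Gamma^2\ge9/10.
$$
So there is a unique component $\Gamma(z)$ with probability at least $9/10$.

If $z$ and $z'$ are close, the events $e\in\Gamma(z)$, $e'\in\Gamma(z')$ and the event in (7) hold together with probability at least $7/10$. Thus $\Gamma(z)=\Gamma(z')$. By continuity, each $z\in C$ is close to all points of $C$ in some neighborhood of it. The map $\Gamma(\cdot)$ is therefore locally constant, and hence constant on the connected set $C$.

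A state drawn at $\lambda=1$ is $(*,\dots,*)$, and a state drawn at $\lambda=0$ contains no $*$. The common component contains states of both kinds. ∎

### A.2. Binary Search

Read the at most $m(m+1)$ entries of $U$ on $P\times(P\cup\{b\})$. They determine the graph, so we can compute a simple path as in Lemma A.1. It has at most $(m+1)^s$ states.

Call a state $e$ *covered* if some best response to $\mu_e$, among all actions in $V$, belongs to $P$. Testing this takes at most $s$ columns, or $sn$ entries.

Let $e$ be stable and covered. Then every entry other than $*$ has regret less than $\gamma$ against $\mu_e$. If $r(\mu_e)$ is finite, Lemma 2.5 shows that all these entries have rank strictly above $r(\mu_e)$, so the smallest rank is attained at a $*$. Consequently,
$$
r(\mu_e)\ge r(b),\qquad\text{and}\qquad r(\mu_e)=\infty\ \text{ if $e$ contains no } *. \tag{8}
$$

The procedure first tests the two ends of the path.

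- If the first state is not covered, it returns a best response to $b$. This action lies outside $P$ and has rank at least $r(b)$.
- If both ends are covered, it returns any entry of the last state. By (8), this action has infinite rank.
- Otherwise, the first state is covered and the last is not. Bisection finds adjacent states $e$ and $e'$ such that $e$ is covered and $e'$ is not. The procedure returns a best response $c$ to $\mu_{e'}$, which lies outside $P$. Payoffs against $\mu_e$ and $\mu_{e'}$ differ by at most $1/s$, so the regret of $c$ against $\mu_e$ is at most $2/s<\gamma$. Lemma 2.5 and (8) give $r(c)\ge r(\mu_e)\ge r(b)$.

At most $2+\lceil s\log_2(m+1)\rceil$ states are tested, which gives the stated number of entries. ∎

## Appendix B. Proof of Theorem 3.1

The case $n\le\gamma^{-5}$ was settled in Section 3.1. In the remaining case $\log(1/\gamma)\le\log n$, so all logarithmic factors below are powers of $\log(n/\delta)$.

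### B.1. Number of Entries Read

We have $s,B=\tilde O(\gamma^{-2})$ and $K=\tilde O(\gamma^{-4})$. Since $m\le n$, we also have $Jm=O(n/\gamma)$ and $T=\tilde O(n\gamma^{-5}/m)$.

In each period, step 1 reads at most $B(s+1)(n+Jm)=\tilde O(n\gamma^{-5})$ entries. Step 3 reads $\tilde O(m^2+n\gamma^{-4})$ entries, and step 4 reads $2n$. Because $m^2=O(n\gamma^{-5})$, one run reads
$$
\tilde O\left(\frac{n\gamma^{-5}}{m}\cdot n\gamma^{-5}\right)=\tilde O\left(n^{3/2}\gamma^{-15/2}\right)
$$
entries.

### B.2. Within an Epoch

By Lemmas 2.7 and 2.5,
$$
r(c_t)\ge r(y_{j-1})\ \text{ for every period $t$ of epoch $j$},\qquad r(y_j)\ge r(y_{j-1}). \tag{9}
$$
Thus the output of a run always has rank at least $r(y_0)$. Say that a run *fails* if its output has finite rank. It suffices to show that a run fails with probability at most $1/2$, from any starting action. In a failed run, $c_t\notin P_t$ for all $t$, and every $y_j$ has finite rank.

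Let $y$ have finite rank, and draw $a_1,\dots,a_s$ independently from $x_y$. The probability that
$$
\frac1s\sum_kU(a_k,c)<U(x_y,c)-\gamma/2
$$
for some $c$ is at most $n\exp(-s\gamma^2/2)<1$. Hence there is a link $\ell(y)=(y;a_1,\dots,a_s)$ such that
$$
D_{\ell(y)}(c)\ge\gamma/2\qquad\text{whenever } r(c)\ge r(y). \tag{10}
$$
Fix such a link in advance for each $y$ of finite rank, and fix an arbitrary link $\ell(y)$ for every other $y$. These links are used only in the analysis. Define
$$
h^*=(\ell(y_1),\dots,\ell(y_J)),\qquad\varphi_j^*=\varphi_j^{h^*}.
$$

**Lemma B.1.** *In a failed run, $\sum_{t\text{ in epoch }j}\varphi_j^*(c_t)\le0$ for every $j$.*

*Proof.* Let $t$ be in epoch $j$, and let $i<j$. By (9), $r(c_t)\ge r(y_i)$, and so $D_{\ell(y_i)}(c_t)\ge\gamma/2$ by (10). Thus $h^*$ has not discarded $c_t$, and $\varphi^*_j(c_t)=D_{\ell(y_j)}(c_t)$. The sum of these gaps is at most zero, because $y_j$ is a best response to the uniform mixture of the $c_t$. ∎

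### B.3. The Regret Bound

In sums over $t$, the index $j$ denotes the epoch of period $t$. Write $\varphi_j^h(P_t)$ for the average of $\varphi_j^h$ over $P_t$.

**Lemma B.2.** *Outside an event of probability at most $1/4$, a failed run satisfies*
$$
\sum_{t=1}^T\varphi_j^h(P_t)\le\sum_{t=1}^T\varphi_j^h(c_t)+7\varepsilon T\qquad\text{for all } h\in\mathcal H.
$$

*Proof.* Let $\bar f_t(c)=\sum_hp_t(h)\varphi_j^h(c)$. Given the history before period $t$, the number $f_t(c)$ is an average of $B$ independent variables in $[-1,1]$ with mean $\bar f_t(c)$. Except with probability $2nT\exp(-B\varepsilon^2/2)\le1/8$, we therefore have $|f_t(c)-\bar f_t(c)|\le\varepsilon$ for all $c$ and $t$.

In a failed run, $d_t\in P_t$ and $c_t\notin P_t$, so $f_t(d_t)\le f_t(c_t)$. It follows that
$$
\sum_hp_t(h)G_t(h)=\bar f_t(d_t)-\bar f_t(c_t)\le2\varepsilon. \tag{11}
$$

Let $Z_t=\sum_hp_t(h)\exp(\varepsilon G_t(h))$. Since $G_t$ takes values in $[-2,2]$, Hoeffding's lemma and (11) give
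$$
\ln Z_t\le\varepsilon\cdot2\varepsilon+2\varepsilon^2=4\varepsilon^2.
$$
For every $h$,
$$
1\ge p_{T+1}(h)=\frac{\exp\left(\varepsilon\sum_tG_t(h)\right)}{|\mathcal H|\prod_tZ_t}.
$$
Taking logarithms and using (4), we obtain
$$
\sum_t\left(\varphi_j^h(d_t)-\varphi_j^h(c_t)\right)\le5\varepsilon T. \tag{12}
$$

Now fix $h$. Given everything that precedes the draw of $d_t$, the variable $\varphi_j^h(d_t)$ lies in $[-1,1]$ and has mean $\varphi_j^h(P_t)$. By the Azuma–Hoeffding inequality,
$$
\sum_t\left(\varphi_j^h(P_t)-\varphi_j^h(d_t)\right)\le2\varepsilon T \tag{13}
$$
except with probability $\exp(-2\varepsilon^2T)$. By (4), the probability that (13) fails for some $h$ is at most $1/|\mathcal H|\le1/8$. Adding (12) and (13) proves the lemma. ∎

### B.4. Across Epochs

Let $\alpha_t$ be the fraction of actions $c\in P_t$ with $\varphi_j^*(c)<\gamma/2$. Let $\bar\alpha_j$ be the average of $\alpha_t$ over epoch $j$. We bound $\sum_j\bar\alpha_j$ from both sides.

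Scores are at least $-1$, so
$$
\varphi_j^*(P_t)\ge(1-\alpha_t)\frac\gamma2-\alpha_t\ge\frac\gamma2-2\alpha_t.
$$
Lemma B.2 holds for all hypotheses at once, and hence for the random hypothesis $h^*$. Consider a failed run outside its exceptional event. Lemmas B.1 and B.2 give $\sum_t\varphi^*_j(P_t)\le7\varepsilon T=\gamma T/4$. Thus $\sum_t\alpha_t\ge\gamma T/8$, and
$$
\sum_{j=1}^J\bar\alpha_j\ge\frac{\gamma J}{8}\ge\frac{4n}{m}. \tag{14}
$$

For the other direction, consider any run, and define
$$
N_j=\{c\in Q_j:\varphi_j^*(c)<\gamma/2\}.
$$
If $c\in N_j$, then (5) shows that $D_{\ell(y_j)}(c)<\gamma/2$. So $h^*$ has discarded $c$ before every later epoch, and its score is $1$ from then on. The sets $N_j$ are therefore disjoint, and $\sum_j|N_j|\le n$.

The function $\varphi_j^*$ is determined by $y_1,\dots,y_j$ and $Q_1,\dots,Q_{j-1}$, all of which are fixed before $Q_j$ is drawn. Given the history before that draw, $|N_j|$ has mean $m\bar\alpha_j$. Hence
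$$
\mathbf E\sum_{j=1}^J\bar\alpha_j\le\frac nm.
$$
By Markov's inequality, (14) holds with probability at most $1/4$. A run thus fails with probability at most $1/4+1/4$, as required. ∎

## Appendix C. Proof of Theorem 4.1

### C.1. Preliminaries

Let $n=|\mathcal A_1|+|\mathcal A_2|\le2A$, and set
$$
\gamma=\Delta/12,\qquad w=n^{1/49},\qquad\tau=w\gamma.
$$
If $\tau>1$, then $1/\gamma<w$. In that case Corollary 3.2 uses $\tilde O(n^{3/2}w^{15/2}\Delta^{-2})$ samples, which is within the claimed bound. Assume that $\tau\le1$.

Let $U$ be the matrix in the proof of Corollary 3.2. It is $\gamma$-graded with probability at least $1-\delta/3$, and each entry that we read costs $\tilde O(\Delta^{-2})$ samples.

Using separate samples, estimate every payoff to within $\tau$, with total failure probability at most $\delta/3$. This takes
$$
\tilde O(n^2\tau^{-2})=\tilde O(n^2w^{-2}\Delta^{-2})
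$$
samples. Form a matrix $\tilde U$ from these estimates as in (2). We condition on both sets of estimates being accurate, so that
$$
|\tilde U(a,c)-U(a,c)|\le(\tau+\gamma)/2\le\tau\qquad\text{for all } a,c. \tag{15}
$$

Define
$$
v(c)=\max_a\tilde U(a,c),\qquad S(c)=\{a:\tilde U(a,c)\ge v(c)-2\tau\}.
$$
By (15), $S(c)$ contains every best response to $c$ under $U$. Call $c$ *thin* if $|S(c)|\le n/w^2$, and *thick* otherwise. For each thin $c$, read $U(\cdot,c)$ on $S(c)$ and fix a best response. This reads at most $n^2/w^2$ entries of $U$.

From each action $c$, follow these best responses until a thick action appears. If some sequence makes $n$ steps, it reaches an action of infinite rank by Lemma 2.5, and we complete the profile as in Corollary 3.2. Otherwise, let $\kappa(c)$ be the first thick action reached, with $\kappa(c)=c$ if $c$ is thick. By Lemma 2.5, $r(\kappa(c))\ge r(c)$.

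### C.2. Magnifying the Gap

Define
$$
W(a,c)=\frac{\max\{0,\ U(a,\kappa(c))-v(\kappa(c))+4\tau\}}{5\tau}.
$$
By (15), $W$ takes values in $[0,1]$. Reading one entry of $W$ requires one entry of $U$.

**Lemma C.1.** *The matrix $W$ is $\frac1{50w^3}$-graded by $r$.*

*Proof.* If $a\in S(\kappa(c))$, then (15) gives $W(a,c)\ge1/5$. Since $\kappa(c)$ is thick, the uniform distribution $\pi$ on $V$ satisfies
$$
W(\pi,c)\ge\frac1{5w^2}\qquad\text{for all } c.
$$

Let $a$ have finite rank, and take $x_a$ from (1) for the matrix $U$. Put
$$
x'_a=\left(1-\frac1{10w}\right)x_a+\frac1{10w}\,\pi.
$$
Suppose that $r(c)\ge r(a)$, so that $r(\kappa(c))\ge r(a)$ as well. If $W(a,c)=0$, then
$$
W(x_a',c)\ge\frac{W(\pi,c)}{10w}\ge W(a,c)+\frac1{50w^3}.
$$
If $W(a,c)>0$, then (1) gives
$$
W(x_a,c)\ge\frac{U(x_a,\kappa(c))-v(\kappa(c))+4\tau}{5\tau}\ge W(a,c)+\frac1{5w}.
$$
Hence
$$
W(x'_a,c)\ge W(x_a,c)-\frac1{10w}\ge W(a,c)+\frac1{10w}.\qquad∎
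$$

Apply Theorem 3.1 to $W$ with failure probability $\delta/3$. It finds an action of infinite rank after reading $\tilde O(n^{3/2}w^{45/2})$ entries. One more column of $U$ completes the profile. The total number of samples is
$$
\tilde O\left(\frac{n^2w^{-2}+n^{3/2}w^{45/2}}{\Delta^2}\right)=\tilde O\left(\frac{n^{96/49}}{\Delta^2}\right),
$$
and the total failure probability is at most $\delta$. ∎
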